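\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{microtype}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{Multi-Winner Elections: Approximate Justified Representation with Free Riding as a Dominated Strategy}
\author{Claude}
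\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study approval-based multi-winner elections in which voters may \emph{free ride}, that is, conceal some of the candidates they approve.
This manipulation alone drives the theorems of Peters and of Ai and Tao that \emph{Justified Representation} (JR) is incompatible with strategyproofness.
We show that free riding can be made a dominated strategy if voters may arrange their candidates in tiers and the JR quota is multiplied by five.

For $n$ voters, $m$ candidates, and $5\le k\le\min\{n,m\}$ seats, we construct a deterministic anonymous mechanism with \emph{Safe Completion}: whatever the others submit, a voter who appends her concealed candidates as a last tier loses none of her approved winners.
Suppose that voters are sincere, meaning that they list a disapproved candidate only below all approved ones, and that they avoid weakly dominated ballots.
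Then the outcome satisfies JR with quota $5n/k$ for their \emph{true} preferences, regardless of their information and their attitude to risk.
It follows that every prior admits a randomized rule on ordinary approval ballots that always meets this quota and under which free riding is never profitable in expectation.
The mechanism is not strategyproof, since the order of the tiers remains a strategic choice, and its running time is exponential in $k$.

We then consider groups that deserve several seats.
Require that any $\alpha\ell n/k$ voters with $\ell$ common candidates obtain $(1-\eps)\ell$ approved winners on average and in expectation.
For fixed $\eps\le1/2$, $n\ge k$, and $m\ge13k$, the best factor $\alpha$ for a randomized mechanism with Safe Completion and at most $k$ winners is $\Theta(\log k)$, whatever the ballot format.
We also obtain polylogarithmic approximations of the core with the same loss $\eps$ in utility, and deterministic versions at the cost of a further factor $O(\log m)$.
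\end{abstract}

\section{Introduction}

In an approval-based multiwinner election, $n$ voters each approve some of $m$ candidates, and $k$ seats are to be filled.
The model describes the choice of a council, a shortlist, or a set of public projects of equal cost; Lackner and Skowron~\cite{LS23} survey it.
The main goal is proportionality, which asks that a group with common interests receive a share of the seats that matches its share of the electorate.

The basic form of this requirement is \emph{Justified Representation} (JR), due to Aziz et al.~\cite{ABC17}.
It forbids an outcome in which $n/k$ voters agree on a candidate and none of them approves any winner.
Stronger notions give more seats to larger groups.
They include \emph{Extended Justified Representation} (EJR) and the \emph{Core}~\cite{ABC17}, as well as the \emph{Proportionality Degree}~\cite{Sko21}.
When the approval sets are known, these demands can be met, and Becker, Greger, and Peters~\cite{BGP26} recently proved that even the core is never empty.

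A rule sees only the reported sets, however, and proportional rules give voters a reason to shorten them.
A voter who admits that she approves a likely winner is counted as represented, which weakens her claim to further seats.
She may therefore conceal that candidate and enjoy its election at the expense of others.
This is called \emph{Free Riding}.
If the members of a cohesive group all conceal their common candidate, the outcome can be proportional for the ballots and still leave the group with nothing.

For exact JR on approval ballots, the incentive cannot be removed.
Peters~\cite{Pet18} showed this for deterministic rules under a mild efficiency condition, whenever $3\le k<m$ and $k$ divides $n$.
Ai and Tao~\cite{AT26} dropped that condition and extended the result to randomized rules that may leave seats empty.
Every misreport in both proofs is a subset of the true approval set.

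Recent positive results therefore restrict the manipulator.
Ai and Tao construct JR rules under which no misreport is both riskless and sometimes profitable, provided that the manipulator is ignorant of a constant number of ballots.
Sinay and Gonen~\cite{SG26} prove a guarantee of this kind against free riding for variants of Proportional Approval Voting.
Such results do not constrain a voter who accepts a small risk for a likely gain, or one who knows the other ballots.
This leads to the question we study.
Can a mechanism make free riding pointless for every voter, whatever she knows and however she weighs risk, and still protect cohesive minorities?

\subsection{Our Results}

We answer this question positively, up to a constant factor in the quota.
Our mechanisms use \emph{Tiered Ballots}, on which a voter lists candidates in an order of her choice, with ties allowed.
They have a property that we call \emph{Safe Completion}.
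If a voter has listed only part of her approval set and appends the rest as a last tier, then every approved candidate who was winning still wins.
This holds for all ballots of the other voters, and it also protects the candidates that she had concealed.
Whatever she could gain by omitting a popular candidate, she can gain by listing it last.

Our main result (Theorem~\ref{thm:main}) is a deterministic anonymous mechanism with Safe Completion that satisfies JR with quota $5n/k$, for $5\le k\le\min\{n,m\}$.
Every free-riding ballot is weakly dominated by its completion, for every utility that depends only on the set of approved winners and strictly increases with it.
Call a ballot \emph{sincere} if it lists disapproved candidates, if any, only below all approved ones.
When voters choose undominated sincere ballots, the guarantee holds for their true approval sets.
A group is protected as soon as its own members vote in this way, whatever the other voters do.

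Tiers can be dispensed with when the designer knows the prior.
For every distribution over approval profiles, with arbitrary correlation, there is a randomized rule on ordinary approval ballots that fills exactly $k$ seats, always satisfies JR with quota $5n/k$, and gives no voter an expected gain from reporting a subset of her approval set when the others are truthful (Corollary~\ref{cor:bayes}).

Our second contribution determines the cost of Safe Completion for larger groups.
We ask that any $\alpha\ell n/k$ voters with $\ell$ common candidates have at least $(1-\eps)\ell$ approved winners on average, and we allow seats to remain empty.
For $n\ge k$, a randomized mechanism achieves this in expectation with $\alpha=O(\eps^{-2}\log k)$ (Theorem~\ref{thm:randomized}).
For $\eps\le1/2$, $n\ge k$, and $m\ge13k$, every mechanism with Safe Completion needs $\alpha=\Omega(\log k)$, with any ballot format and any randomization (Theorem~\ref{thm:lower}).
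The lower bound also applies to EJR.
Thus, under Safe Completion, a first representative costs at most a constant factor, while representation in proportion to group size costs a logarithmic factor.
A deterministic mechanism achieves $\alpha=O(\eps^{-3}\log k\log m)$ (Theorem~\ref{thm:deterministic}).
Both mechanisms approximate the core, with the same loss $\eps$ and one more factor of $\log k$.

The results have three limitations.
First, they concern sincere ballots.
A voter might gain additional winners by promoting a candidate she disapproves, although she never needs to do so to obtain her first winner (Proposition~\ref{prop:insincere}).
Second, the best way to divide an approval set into tiers may depend on the other ballots, so the mechanisms are not strategyproof.
The guarantees hold for every such division.
Third, the running time is exponential in $k$.

\subsection{Related Work}

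The closest results are those of Ai and Tao~\cite{AT26} and Sinay and Gonen~\cite{SG26}, which use the risk-avoiding truthfulness of Hartman, Segal-Halevi, and Tao~\cite{HST25}.
Ai and Tao keep exact JR and allow all misreports, but exclude only the riskless ones.
Sinay and Gonen consider only free riding and relax the quota, as we do.
With quota $dn/k$, their rule excludes riskless profitable free riding by a voter who knows at most $\lfloor dn/(k+2d-1)\rfloor-1$ other ballots.
At $d=5$, our mechanism removes the conditions on both knowledge and risk, at the price of a richer ballot.
Delemazure et al.~\cite{DDE23} show, in the party-approval model, that the Chamberlin--Courant rule cannot be manipulated by unrepresented voters.
This does not cover a free rider who is already represented.

Implementation in undominated strategies was studied by Jackson~\cite{Jac92} and applied to approximate mechanism design by Babaioff, Lavi, and Pavlov~\cite{BLP09}.
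Our notion of sincerity adapts that of Brams and Fishburn~\cite{BF78}.
Safe Completion resembles the later-no-harm property of the Single Transferable Vote~\cite{Woo97}, which protects the candidates listed earlier.
To rule out free riding, the appended candidates must be protected as well.

Our main tool comes from the study of Condorcet winning sets and local stability~\cite{ELS15,AEF17}.
Jiang, Munagala, and Wang~\cite{JMW20} proved that every profile of rankings has $k$ candidates such that only $O(n/k)$ voters rank any given candidate above all of them.
Charikar et al.~\cite{CLR25} improved the constant, and the method of Song, Nguyen, and Lin~\cite{SNL25} brings it below five; see~\cite[Sect.~3]{CRW26}.
We choose the first such committee in a fixed order.
A first feasible point does not move when one adds constraints that it already satisfies, a fact familiar from abstract linear programming~\cite{MSW96}.
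Our contribution is to use these two facts to control free riding.

\section{Preliminaries}

Let $N=\{1,\ldots,n\}$ be the voters and let $C$ be a set of $m\ge k$ candidates.
A committee is a set $W\subseteq C$ with $|W|\le k$.
As in the impossibility theorem of~\cite{AT26}, seats may remain empty unless we say otherwise.
Voter $i$ has a true approval set $T_i\subseteq C$, and $\calT=(T_1,\ldots,T_n)$ is the approval profile.
Representation is measured by $u_i(W)=|W\cap T_i|$.

\begin{definition}\label{def:axioms}
Let $\alpha\ge1$ and let $\ell$ be a positive integer.
A group $S\subseteq N$ is \emph{$(\alpha,\ell)$-Cohesive} if $|S|\ge\alpha\ell n/k$ and $|\bigcap_{i\in S}T_i|\ge\ell$.
A committee $W$ satisfies \emph{$\alpha$-JR} if every $(\alpha,1)$-cohesive group has a member with $u_i(W)\ge1$.
It satisfies \emph{$\alpha$-EJR} if, for every $\ell$, every $(\alpha,\ell)$-cohesive group has a member with $u_i(W)\ge\ell$.
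A random committee satisfies these axioms \emph{ex post} if all of its realizations do.

For $0<\beta\le1$, a random committee $W$ is \emph{$(\alpha,\beta)$-Proportional} if, for every $\ell$ and every $(\alpha,\ell)$-cohesive group $S$,
\[
 \frac1{|S|}\sum_{i\in S}\E[u_i(W)]\ge\beta\ell.
\]
It is in the \emph{$(\alpha,\beta)$-Core} if there are no nonempty sets $S\subseteq N$ and $Y\subseteq C$ such that $|S|\ge\alpha|Y|n/k$ and $\E[u_i(W)]<\beta u_i(Y)$ for every $i\in S$.
\end{definition}

Our lower bounds allow any ballot format, so we first define mechanisms in general.

\begin{definition}\label{def:safe}
A \emph{Mechanism} $\calM$ gives each voter a set of messages and maps each message profile to a random committee.
Each message $z$ declares a set $A(z)\subseteq C$, and each voter can declare every subset of $C$.
The mechanism satisfies an axiom if its output always satisfies that axiom for the declared sets.

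The mechanism has \emph{Safe Completion} if, for every voter $i$, message $z$, and set $T\supsetneq A(z)$, voter $i$ has a message $z'$ with $A(z')=T$ such that
\begin{equation}\label{eq:safe}
 \Pr[c\in\calM(z',z_{-i})]\ge\Pr[c\in\calM(z,z_{-i})]
\end{equation}
for every $c\in T$ and all messages $z_{-i}$ of the other voters.
\end{definition}

For a deterministic mechanism, \eqref{eq:safe} says that $T\cap\calM(z,z_{-i})\subseteq\calM(z',z_{-i})$.
In general, it says that $z'$ is at least as good as $z$ for every additive valuation that is positive on $T$ and zero elsewhere.
The message $z'$ does not depend on $z_{-i}$, so the voter needs no information to choose it.

Our constructions use the following messages.

\begin{definition}\label{def:ballots}
A \emph{Tiered Ballot} is a sequence $\tau=(L_1,\ldots,L_r)$ of disjoint nonempty subsets of $C$, where $r\ge0$.
It declares $A(\tau)=L_1\cup\cdots\cup L_r$.
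Consider a voter with true approval set $T$.
\begin{enumerate}
\item[(i)] The ballot is \emph{Free-Riding} if $A(\tau)\subsetneq T$.
Its \emph{Completion} is $\tau^T=(L_1,\ldots,L_r,T\setminus A(\tau))$.
\item[(ii)] The ballot is \emph{Complete} if $T=L_1\cup\cdots\cup L_j$ for some $0\le j\le r$.
\item[(iii)] The ballot is \emph{Sincere} if it is free-riding or complete.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:dominated}
An \emph{Admissible Utility} for $T$ is a function $v$ on committees that depends only on $W\cap T$ and satisfies $v(W)<v(V)$ whenever $W\cap T\subsetneq V\cap T$.
A ballot $\tau'$ \emph{dominates} $\tau$ if it gives at least the expected utility of $\tau$ against every profile of other ballots, and strictly more against some profile.
A sincere ballot is \emph{Undominated} if no sincere ballot dominates it.
\end{definition}

Admissible utilities include $f(|W\cap T|)$ for every strictly increasing $f$.
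They may differ between voters and are unknown to our mechanisms on tiered ballots.
Since there are finitely many tiered ballots, every voter has an undominated sincere ballot.

\section{Limits of Safe Completion}\label{sec:lower}

We first observe that Safe Completion requires messages that carry more than an approval set.

\begin{proposition}\label{prop:plain}
Let $m>k$, and suppose that each voter has exactly one message for each subset of $C$.
No mechanism with Safe Completion satisfies ex-post $\alpha$-JR for any $\alpha\le k$.
\end{proposition}
\begin{proof}
If all voters declare $\{c\}$, then $\alpha$-JR selects $c$ with probability one.
Let the voters switch to declaring $C$, one at a time.
By~\eqref{eq:safe}, candidate $c$ is still selected with probability one.
The final message profile does not depend on $c$, so all $m>k$ candidates are selected there, a contradiction.
\end{proof}

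With richer messages, Safe Completion still forces a mechanism to keep what it would have granted to shorter declarations.
A voter can belong to groups of many different sizes in succession, and each size needs its own seats.

\begin{theorem}\label{thm:lower}
Let $n\ge k$, $m\ge13k$, and $1\le\alpha\le(\log_2k)/37$.
No mechanism with Safe Completion is $(\alpha,1/2)$-proportional, and none satisfies ex-post $\alpha$-EJR.
\end{theorem}
\begin{proof}
Suppose that $\calM$ has Safe Completion and one of the two properties.
In either case, at every message profile, each group $S$ that is $(\alpha,\ell)$-cohesive for the declared sets satisfies
\begin{equation}\label{eq:weak}
 \E\Bigl[\max_{i\in S}|W\cap A(z_i)|\Bigr]\ge\frac\ell2.
\end{equation}

Put $J=\lfloor12\alpha\rfloor+1$, so that $12\alpha<J\le13\alpha$.
For each level $0\le j<J$, let
\[
 \ell_j=8^j,\qquad g_j=\lceil\alpha\ell_jn/k\rceil.
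\]
Since $\alpha\ell_j\le2^\alpha2^{36\alpha}\le k$, we have $g_j\le n$.
Since $\alpha\ell_jn/k\ge1$, we also have $g_j\le2\alpha\ell_jn/k$.
At level $j$, choose $\lfloor n/g_j\rfloor$ disjoint groups of $g_j$ voters, and give each group $S$ a set $X_{j,S}$ of $\ell_j$ new candidates.
Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the number of candidates at level $j$ satisfies
\begin{equation}\label{eq:level-size}
 \frac{k}{4\alpha}\le\Bigl\lfloor\frac n{g_j}\Bigr\rfloor\ell_j\le\frac k\alpha.
\end{equation}
At most $Jk/\alpha\le13k$ candidates are needed in total.

Let $T_i^j$ be the union of the sets assigned to the groups containing $i$ at levels $0,\ldots,j$.
Choose a message $z_i^{-1}$ that declares $\varnothing$.
For $j\ge0$, let $z_i^j=z_i^{j-1}$ if that message already declares $T_i^j$.
Otherwise, let $z_i^j$ be the message that Definition~\ref{def:safe} provides for $z_i^{j-1}$ and $T_i^j$.
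Write $z^*=(z_i^{J-1})_{i\in N}$.

Fix a group $S$ at level $j$.
Consider the profile in which each $i\in S$ sends $z_i^j$ and the other voters send their messages in $z^*$.
The group is $(\alpha,\ell_j)$-cohesive at this profile.
Each member declares at most $\sum_{j'<j}8^{j'}<\ell_j/7$ candidates outside $X_{j,S}$, so~\eqref{eq:weak} gives
\[
 \E|W\cap X_{j,S}|\ge\frac{\ell_j}2-\frac{\ell_j}7>\frac{\ell_j}3.
\]
Now advance the members of $S$ to their messages in $z^*$, one voter and one level at a time.
Every set that they declare along the way contains $X_{j,S}$.
By~\eqref{eq:safe}, the selection probability of each candidate in $X_{j,S}$ never decreases, so $\E|W\cap X_{j,S}|>\ell_j/3$ also holds at $z^*$.

This is true for all groups at all levels, and their candidate sets are disjoint.
By~\eqref{eq:level-size},
\[
 \E|\calM(z^*)|\ge J\cdot\frac{k}{4\alpha}\cdot\frac13>k,
\]
a contradiction.
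\end{proof}

The proof uses~\eqref{eq:safe} separately for each candidate.
It does not apply to mechanisms that preserve only the expected number of approved winners.

\section{An Approximate JR Mechanism without Free Riding}\label{sec:main}

When $n\le k$, tiers remove the difficulty at once.
Selecting a fixed member of the first tier of each nonempty ballot gives exact JR and Safe Completion.
When $n>k$, voters must share representatives, and the candidates they share may appear late on their ballots.
The mechanism must then use the later tiers without letting them displace a winner whom the voter approves.

\subsection{Stable Selectors}

We let a voter support a candidate against a committee only if the committee contains nobody whom she lists at least as early.
The definition allows a restricted pool of candidates, which is needed in Sect.~\ref{sec:large}.

\begin{definition}\label{def:stable}
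A ballot $\tau$ \emph{objects to $W$ with $c$} if $c\in A(\tau)$ and no member of $W$ lies in the tier of $c$ or in an earlier tier.
Let $P\subseteq C$ and let $K$ be a positive integer.
A set $W\subseteq P$ is \emph{$(P,K)$-Stable} at a ballot profile if, for every $c\in P$, fewer than $5n/K$ voters object to $W$ with $c$.
\end{definition}

A voter keeps objecting with an early candidate even if a later one is selected.
This is essential, because appending a tier must not withdraw an objection.
Stability is therefore more demanding than JR with the same quota, and we need the following known result to satisfy it.
Appendix~\ref{app:stable} contains a proof.

\begin{lemma}[\cite{JMW20,SNL25,CRW26}]\label{lem:undominated}
Let $n\ge1$ voters have strict rankings of a finite nonempty set $P$, and let $K$ be a positive integer.
There is a nonempty set $W\subseteq P$ with $|W|\le K$ such that, for every $c\in P$, fewer than $5n/K$ voters rank $c$ strictly above every member of $W$.
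\end{lemma}

\begin{lemma}\label{lem:existence}
Every ballot profile has a $(P,K)$-stable set of size $\min\{K,|P|\}$.
\end{lemma}
\begin{proof}
We may assume that $P\ne\varnothing$.
Turn each ballot into a strict ranking of $P$ by breaking ties within tiers and placing unlisted candidates last.
A voter who objects to $W\subseteq P$ with $c\in P$ ranks $c$ strictly above every member of $W$.
Hence, the set from Lemma~\ref{lem:undominated} is stable.
Adding members to a set creates no objection, so we can enlarge it to the required size.
\end{proof}

\begin{definition}\label{def:selector}
Fix a list that begins with $\varnothing$ and continues with all subsets of $P$ of size $\min\{K,|P|\}$, in an order that does not depend on the ballots.
The \emph{Stable Selector} $G_{P,K}$ returns the first $(P,K)$-stable set on this list.
\end{definition}

The next lemma is the central property of the selector.
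Completing a ballot can change the output only when that output contains nobody whom the voter approves.

\begin{lemma}\label{lem:local}
Let $A(\tau)\subsetneq T$, and fix the other ballots $\tau_{-i}$.
If $G_{P,K}(\tau,\tau_{-i})\cap T\ne\varnothing$, then
\[
 G_{P,K}(\tau^T,\tau_{-i})=G_{P,K}(\tau,\tau_{-i}).
\]
\end{lemma}
\begin{proof}
We compare the objections of $\tau$ and $\tau^T$ to a set $V$.
For $c\in A(\tau)$, the two ballots agree up to and including the tier of $c$, so both object with $c$ or neither does.
For $c\notin T$, neither objects.
For $c\in T\setminus A(\tau)$, the ballot $\tau$ does not object, and $\tau^T$ objects exactly when $V\cap T=\varnothing$.
Thus, completion removes no objection, and it adds objections only to sets disjoint from $T$.

Let $W=G_{P,K}(\tau,\tau_{-i})$.
The sets before $W$ on the list were unstable and remain so.
Since $W$ meets $T$, it receives no new objection and remains stable.
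\end{proof}

\begin{lemma}\label{lem:represent}
Let $W$ be the output of $G_{P,K}$ and let $c\in P$.
Fewer than $5n/K$ voters $i$ submit a complete ballot, approve $c$, and have $W\cap T_i=\varnothing$.
\end{lemma}
\begin{proof}
On the ballot of such a voter, the tier of $c$ and all earlier tiers are contained in $T_i$.
She therefore objects to $W$ with $c$, and the bound follows from stability.
\end{proof}

Lemma~\ref{lem:local} shows that completion never hurts.
Placing $\varnothing$ first on the list ensures that it sometimes helps.
We prove this for unions of selectors.

\begin{proposition}\label{prop:union}
Suppose that a mechanism returns the union of the outputs of $G_{P_1,K_1},\ldots,G_{P_d,K_d}$, where $P_1=C$, $K_1=\max_jK_j$, $5\le K_1\le n$, and $\sum_jK_j\le k$.
Let $A(\tau)\subsetneq T$.
\begin{enumerate}
\item[(i)] For all other ballots, every member of $T$ selected under $\tau$ is selected under $\tau^T$.
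\item[(ii)] For some profile of other ballots, depending only on $\tau$, $T$, and $K_1$, no member of $T$ is selected under $\tau$ and some member of $T$ is selected under $\tau^T$.
\end{enumerate}
In particular, the mechanism has Safe Completion, and $\tau^T$ dominates $\tau$ for every admissible utility.
\end{proposition}
\begin{proof}
\emph{(i)} If $c\in T$ is selected under $\tau$, then the output of some selector contains $c$.
By Lemma~\ref{lem:local}, that output is the same under $\tau^T$.

\emph{(ii)} Put $q=\lceil5n/K_1\rceil$, so $5\le q\le n$.
Choose $c\in T\setminus A(\tau)$.
Let $q-1$ other voters submit $(\{c\})$, and let the remaining voters submit the empty ballot.
Under $\tau$, every candidate is listed by at most $q-1$ voters, and $q-1<5n/K_1\le5n/K_j$ for every $j$.
Thus, every selector returns $\varnothing$.
Under $\tau^T$, every set disjoint from $T$ receives $q\ge5n/K_1$ objections with $c$.
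The output of $G_{C,K_1}$ must therefore meet $T$.
\end{proof}

\subsection{The Mechanism}

Define
\[
 \mu=G_{C,k}.
\]
This mechanism returns $\varnothing$ if no candidate is listed by at least $5n/k$ voters, and it selects exactly $k$ candidates otherwise.
It can be computed by testing at most $\binom mk+1$ sets for stability, each in time polynomial in $n$ and $m$.

\begin{theorem}\label{thm:main}
Let $5\le k\le\min\{n,m\}$, and let every voter have an admissible utility.
The mechanism $\mu$ is deterministic and anonymous, satisfies $5$-JR, and has the following properties.
\begin{enumerate}
\item[(i)] It has Safe Completion, and every free-riding ballot is dominated by its completion.
\item[(ii)] Let $S$ be $(5,1)$-cohesive at the true profile $\calT$.
If the members of $S$ submit undominated sincere ballots, then one of them approves a winner, whatever the other voters submit.
\end{enumerate}
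In particular, every profile of undominated sincere ballots yields a committee that satisfies $5$-JR at $\calT$.
\end{theorem}
\begin{proof}
Stability depends only on the multiset of ballots, which gives anonymity.
Every ballot is complete for the set that it declares.
Lemma~\ref{lem:represent}, applied to the declared sets, therefore gives $5$-JR.
Part (i) is Proposition~\ref{prop:union} with a single selector.

For (ii), note that the completion of a free-riding ballot is sincere.
By (i), an undominated sincere ballot is therefore complete.
Let $c$ be approved by all members of $S$.
By Lemma~\ref{lem:represent}, fewer than $5n/k\le|S|$ members of $S$ approve no winner.
\end{proof}

\begin{remark*}
The constant five comes only from Lemma~\ref{lem:undominated}.
Any improvement of that lemma gives the same improvement of the quota.
\end{remark*}

Theorem~\ref{thm:main} does not say that insincere ballots are dominated.
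We can show that they are never needed to obtain representation.

\begin{proposition}\label{prop:insincere}
For every nonempty set $T$ and every tiered ballot $\tau$, there is a ballot $\tau'$, complete for $T$, such that $\mu(\tau',\tau_{-i})$ meets $T$ whenever $\mu(\tau,\tau_{-i})$ does.
\end{proposition}
\begin{proof}
Obtain $\tau'$ by deleting the members of $T$ from $\tau$, discarding empty tiers, and inserting $T$ as the first tier.
This ballot objects to no set that meets $T$.
Against a set disjoint from $T$, it makes every objection that $\tau$ makes.
Suppose that $W=\mu(\tau,\tau_{-i})$ meets $T$.
Under $\tau'$, the set $W$ remains stable and the earlier sets disjoint from $T$ remain unstable.
Hence, the first stable set meets $T$.
\end{proof}

\subsection{Ordinary Approval Ballots under a Prior}

If the distribution of the approval profile is known, the rule can choose the tiers on behalf of the voters.
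Strict gains are not needed for this purpose, so we can also fill every seat.
Let $\mu^+$ return the first $(C,k)$-stable set of size exactly $k$.
It is well defined by Lemma~\ref{lem:existence}.
The proofs of Lemmas~\ref{lem:local} and~\ref{lem:represent} do not use the presence of $\varnothing$ on the list, so both lemmas hold for $\mu^+$.

\begin{corollary}\label{cor:bayes}
Let $1\le k\le m$, and let $p$ be any probability distribution over approval profiles.
There is a randomized rule $\calM_p$ on ordinary approval ballots that selects exactly $k$ candidates, satisfies ex-post $5$-JR at every profile, and has the following property.
For every voter $i$, every set $T$ with $\Pr_p[T_i=T]>0$, and every $R\subseteq T$,
\[
 \E\bigl[\,|T\cap\calM_p(T,\calT_{-i})|\;\big|\;T_i=T\bigr]
 \ge
 \E\bigl[\,|T\cap\calM_p(R,\calT_{-i})|\;\big|\;T_i=T\bigr].
\]
\end{corollary}
\begin{proof}
Consider the finite Bayesian game in which the types are drawn from $p$, a voter of type $T$ chooses a tiered ballot that declares exactly $T$, the outcome $W$ is given by $\mu^+$, and her payoff is $|W\cap T|$.
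By Nash's theorem, the game has a mixed equilibrium $\sigma$.
For a set $T$ that has probability zero as a type of voter $i$, let $\sigma_i(T)$ be any ballot that declares $T$.

On input $(A_1,\ldots,A_n)$, the rule $\calM_p$ draws $\tau_i$ from $\sigma_i(A_i)$ independently for each $i$ and returns $\mu^+(\tau_1,\ldots,\tau_n)$.
Each $\tau_i$ is complete for $A_i$, so Lemma~\ref{lem:represent} gives ex-post $5$-JR.

Let $R\subsetneq T$, and let $\tau$ be in the support of $\sigma_i(R)$.
By Lemma~\ref{lem:local}, the ballot $\tau^T$ gives type $T$ at least the payoff of $\tau$ against all other ballots.
Moreover, $\tau^T$ is available to type $T$ in the game, so its conditional expected payoff is at most that of $\sigma_i(T)$.
Averaging over $\tau$ proves the inequality.
\end{proof}

\section{Mechanisms for Larger Cohesive Groups}\label{sec:large}

A single selector promises a group only one winner.
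We cannot simply let a voter object whenever she has fewer than $\ell$ approved winners, because the next set on the list might give her fewer still.
We instead split the candidates into buckets and run a separate selector in each bucket.
A group whose common candidates fall into many buckets is then represented many times, and completing a ballot still affects only the selectors that give the voter nothing.

Throughout this section, $k\le\min\{n,m\}$.
Fix a positive integer $t$ and put
\[
 \lambda=\lfloor\log_2k\rfloor+1,\qquad
 s=\Bigl\lfloor\frac{k}{t\lambda}\Bigr\rfloor,\qquad
 \calB=\{2^j:j\ge0,\ 2^j\le s\}.
\]
For every $B\in\calB$ and $1\le r\le t$, take a map $h_{B,r}:C\to\{1,\ldots,B\}$.
The family $h$ of these maps may be random, but it is chosen independently of the ballots.
Define
\begin{equation}\label{eq:bucket-mechanism}
 \mu_h=\bigcup_{B\in\calB}\;\bigcup_{r=1}^t\;\bigcup_{b=1}^B G_{h_{B,r}^{-1}(b),\,\lfloor s/B\rfloor}.
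\end{equation}
Each map accounts for at most $s$ seats and $|\calB|\le\lambda$, so $\mu_h$ selects at most $k$ candidates.

\begin{lemma}\label{lem:bucket-incentives}
If $s\ge5$, then $\mu_h$ has Safe Completion, and every free-riding ballot is dominated by its completion for every admissible utility.
\end{lemma}
\begin{proof}
The selectors for $B=1$ have pool $C$ and the largest seat count $s$, and $5\le s\le n$.
Proposition~\ref{prop:union} thus applies to every realization of $h$, with the same profile in part (ii).
Taking expectations proves the lemma.
\end{proof}

We next compare the number of winners that a voter approves with the number of buckets in which another set offers her a candidate.

\begin{lemma}\label{lem:counting}
Fix a realization of $h$, and let $W$ be the output of $\mu_h$.
Suppose that the voters in $S$ submit complete ballots.
For every $Y\subseteq C$, $B\in\calB$, and $1\le r\le t$,
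\[
 \sum_{i\in S}\bigl(|h_{B,r}(Y\cap T_i)|-u_i(W)\bigr)\le\frac{10nB}{s}\,|Y|.
\]
\end{lemma}
\begin{proof}
Write $g=h_{B,r}$.
Call $(i,c)\in S\times Y$ an unserved pair if $c\in T_i$ and $g(c)\notin g(W\cap T_i)$.
The number of unserved pairs containing voter $i$ is at least
\[
 |g(Y\cap T_i)\setminus g(W\cap T_i)|\ge|g(Y\cap T_i)|-u_i(W).
\]
If $(i,c)$ is unserved, then voter $i$ approves nobody in the output of the selector for the bucket $g^{-1}(g(c))$.
By Lemma~\ref{lem:represent}, each $c\in Y$ belongs to fewer than $5n/\lfloor s/B\rfloor\le10nB/s$ unserved pairs.
Comparing the two counts gives the inequality.
\end{proof}

For this bound to be useful, small sets must occupy almost as many buckets as they have members.

\begin{definition}\label{def:spreading}
Let $0<\eps<1$.
The family $h$ is \emph{$\eps$-Spreading} if, for every $B\in\calB$ and every $X\subseteq C$ with $|X|\le\eps B/4$,
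\[
 \frac1t\sum_{r=1}^t\E|h_{B,r}(X)|\ge\Bigl(1-\frac\eps2\Bigr)|X|.
\]
\end{definition}

\begin{proposition}\label{prop:spreading}
Let $h$ be $\eps$-spreading, put $\alpha=320t\lambda/\eps^2$, and suppose that $k\ge\alpha$.
Then $s\ge5$.
If all voters submit complete ballots, the output of $\mu_h$ is $(\alpha,1-\eps)$-proportional and belongs to the $(\lambda\alpha,1-\eps)$-core at $\calT$.
\end{proposition}
\begin{proof}
Since $k/(t\lambda)\ge320$, we have $s\ge5$ and $s\ge k/(2t\lambda)$.
Hence, $10/s\le20t\lambda/k=\eps^2\alpha/(16k)$.
Write $\bar u_i=\E[u_i(W)]$.
Suppose that $B\in\calB$ and that $u_i(Y)\le\eps B/4$ for all $i\in S$.
Averaging Lemma~\ref{lem:counting} over $r$ and over $h$ gives
\begin{equation}\label{eq:master}
 \sum_{i\in S}\Bigl(\bigl(1-\tfrac\eps2\bigr)u_i(Y)-\bar u_i\Bigr)
 \le\frac{\eps^2B}{16}\cdot\frac{\alpha|Y|n}{k}.
\end{equation}
For an integer $1\le x\le k/\alpha$, let $B(x)$ be the least power of two that is at least $4x/\eps$.
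Then
\[
 B(x)<\frac{8x}{\eps}\le\frac{\eps k}{40t\lambda}\le s.
\]
It follows that
\begin{equation}\label{eq:scale}
 B(x)\in\calB,\qquad x\le\frac{\eps B(x)}4,\qquad\frac{\eps^2B(x)}{16}<\frac{\eps x}2.
\end{equation}

For proportionality, let $S$ be $(\alpha,\ell)$-cohesive, and let $Y$ consist of $\ell$ of its common candidates.
Since $|S|\le n$, we have $\ell\le k/\alpha$.
Apply~\eqref{eq:master} with $B=B(\ell)$.
By~\eqref{eq:scale}, its right-hand side is at most $\eps\ell|S|/2$.
Therefore, $\sum_{i\in S}\bar u_i\ge(1-\eps)\ell|S|$.

For the core, suppose that nonempty sets $S$ and $Y$ satisfy $|S|\ge\lambda\alpha|Y|n/k$ and $\bar u_i<(1-\eps)u_i(Y)$ for all $i\in S$.
Then $1\le u_i(Y)\le|Y|\le k/\alpha$ for these voters.
Partition $S$ into at most $\lambda$ classes $S_B=\{i\in S:B(u_i(Y))=B\}$.
For $i\in S_B$, \eqref{eq:scale} gives
\[
 \bigl(1-\tfrac\eps2\bigr)u_i(Y)-\bar u_i>\frac{\eps u_i(Y)}2>\frac{\eps^2B}{16}.
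\]
Applying~\eqref{eq:master} to a nonempty class $S_B$ yields $|S_B|<\alpha|Y|n/k$.
Summing over the classes contradicts the assumed size of $S$.
\end{proof}

\subsection{A Randomized Construction}

Let $\mu_{\mathrm R}$ be the mechanism~\eqref{eq:bucket-mechanism} with $t=1$, where each map sends the candidates to independent, uniformly random buckets.
This mechanism does not depend on $\eps$.

\begin{theorem}\label{thm:randomized}
Let $0<\eps<1$, put $\alpha=320\lambda/\eps^2$, and suppose that $\alpha\le k\le\min\{n,m\}$.
The mechanism $\mu_{\mathrm R}$ is anonymous, selects at most $k$ candidates, and has Safe Completion.
Its output is $(\alpha,1-\eps)$-proportional and belongs to the $(\lambda\alpha,1-\eps)$-core for the declared sets.
If all voters have admissible utilities and submit undominated sincere ballots, both guarantees hold at the true profile.
\end{theorem}
\begin{proof}
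Let $|X|\le\eps B/4$, and reveal the buckets of the members of $X$ one at a time.
Each member falls into a bucket occupied by an earlier member with probability at most $|X|/B\le\eps/4$.
Thus, $\E|h_{B,1}(X)|\ge(1-\eps/4)|X|$, and the family is $\eps$-spreading.
Proposition~\ref{prop:spreading} gives $s\ge5$, so Lemma~\ref{lem:bucket-incentives} gives Safe Completion and shows that undominated sincere ballots are complete for the true sets.
Every ballot is also complete for its declared set.
Proposition~\ref{prop:spreading} now gives the guarantees at both profiles.
Anonymity is inherited from the selectors.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:randomized} together determine the order of the optimal factor.

\begin{corollary}\label{cor:tight}
Fix $0<\eps\le1/2$, and let $k\to\infty$ with $n\ge k$ and $m\ge13k$.
The infimum of the factors $\alpha$ for which some randomized mechanism has Safe Completion and is $(\alpha,1-\eps)$-proportional is $\Theta(\log k)$.
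\end{corollary}

\subsection{A Deterministic Construction}

To remove the randomness, we need a fixed family that spreads all small sets at once.
The following is the standard probabilistic construction of a lossless expander; see~\cite{HLW06} for background.

\begin{lemma}\label{lem:expander}
For $0<\eps<1$ and $t=\lceil12\ln(3m)/\eps\rceil$, there is a deterministic $\eps$-spreading family.
\end{lemma}
\begin{proof}
Fix $B\in\calB$, and choose its $t$ maps independently and uniformly at random.
Let $X$ have size $x$ with $1\le x\le\eps B/4$.
Reveal the $tx$ values of the maps on $X$ one at a time, and call a value a repeat if the same map has already taken it on $X$.
Given the earlier values, each is a repeat with probability at most $\eps/4$.
The number of repeats is therefore stochastically dominated by a binomial variable with mean $\eps tx/4$.
By the Chernoff bound, it exceeds $\eps tx/2$ with probability at most
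\[
 \exp(-\eps tx/12)\le(3m)^{-x}.
\]
A union bound over all $X$ gives failure probability at most $\sum_{x\ge1}m^x(3m)^{-x}=1/2$.
For a successful choice, $\sum_r|h_{B,r}(X)|\ge(1-\eps/2)t|X|$ for every such $X$.
Fix a successful choice for each $B$.
\end{proof}

Let $\mu_{\mathrm D}$ be the mechanism~\eqref{eq:bucket-mechanism} for this family, which can be found by exhaustive search.

\begin{theorem}\label{thm:deterministic}
Let $0<\eps<1$, put
\[
 \alpha=\frac{320\lambda}{\eps^2}\Bigl\lceil\frac{12\ln(3m)}{\eps}\Bigr\rceil,
\]
and suppose that $\alpha\le k\le\min\{n,m\}$.
The mechanism $\mu_{\mathrm D}$ is deterministic and anonymous, selects at most $k$ candidates, and has Safe Completion.
Its output is $(\alpha,1-\eps)$-proportional and belongs to the $(\lambda\alpha,1-\eps)$-core for the declared sets.
If all voters have admissible utilities and submit undominated sincere ballots, both guarantees hold at the true profile.
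\end{theorem}
\begin{proof}
The family is $\eps$-spreading by Lemma~\ref{lem:expander}, and $\alpha=320t\lambda/\eps^2$.
Apply Lemma~\ref{lem:bucket-incentives} and Proposition~\ref{prop:spreading} as in the proof of Theorem~\ref{thm:randomized}.
\end{proof}

The constants in this section and in Theorem~\ref{thm:lower} have not been optimized, and these results are informative only for large $k$.

\section{Future Work}

The main open question is whether Safe Completion is compatible with exact JR when $n>k$.
Stable selectors cannot achieve this, because the constant in Lemma~\ref{lem:undominated} cannot be reduced below two~\cite{JMW20}.
We have no lower bound for general mechanisms.

A second question concerns insincere ballots.
We do not know whether some finite mechanism guarantees $O(1)$-JR in all undominated strategies when a voter may also promote candidates whom she disapproves.

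It also remains to decide whether the factor $\log m$ in Theorem~\ref{thm:deterministic} is necessary, and whether the bound of Theorem~\ref{thm:lower} survives when completion has to preserve only the number of approved winners.
Finally, our selectors search an exponentially long list.
A polynomial-time mechanism with Safe Completion and a constant or polylogarithmic factor would bring these guarantees closer to use.

\appendix
\section{Existence of Stable Committees}\label{app:stable}

We prove Lemma~\ref{lem:undominated} so that the constant five can be checked directly.
The argument is not new.
It combines the lottery of Song, Nguyen, and Lin~\cite{SNL25} with the recursion of Jiang, Munagala, and Wang~\cite{JMW20}, as outlined in~\cite[Sect.~3]{CRW26}.

For a probability vector $x$ on $P$, let $x^i(c)$ be the total probability of $c$ and the candidates that voter $i$ ranks above $c$.

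\begin{lemma}\label{lem:lottery}
For every $0<\gamma<1$, there is a probability vector $x$ on $P$ such that, for each $c\in P$, at most $\gamma n$ voters have $x^i(c)<\gamma$.
\end{lemma}
\begin{proof}
Choose $\eta>0$ such that $\gamma+\eta<1$ and the interval $(\gamma n,(\gamma+\eta)n]$ contains no integer.
Let $\varphi:[0,1]\to[0,1]$ be continuous and nonincreasing, with value one on $[0,\gamma]$ and zero on $[\gamma+\eta,1]$.
Put
\[
 p_c(x)=\sum_{i}\varphi(x^i(c)).
\]
Map each $x$ to the set of probability vectors supported on the candidates that maximize $p_c(x)$.
This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $x$.

For each voter $i$, the sum $\sum_cx_c\varphi(x^i(c))$ is a Riemann sum of $\varphi$ that uses the right endpoint of each interval.
Since $\varphi$ is nonincreasing, this sum is at most $\int_0^1\varphi\le\gamma+\eta$.
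At the fixed point,
\[
 \max_cp_c(x)=\sum_cx_cp_c(x)\le(\gamma+\eta)n.
\]
The number of voters with $x^i(c)<\gamma$ is an integer that does not exceed $p_c(x)$.
By the choice of $\eta$, it is at most $\gamma n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:undominated}]
We use induction on $K$, for all $n\ge1$ simultaneously.
For $K\le5$, let $W$ consist of the favorite candidate of one voter.
At most $n-1<5n/K$ voters rank any given candidate above it.

Let $K\ge6$, and put
\[
 \gamma=\frac{7}{2K},\qquad r=\Bigl\lceil\frac K4\Bigr\rceil,\qquad\rho=\frac rK.
\]
We have $1/4\le\rho\le1/3$.
Indeed, $r=2$ for $K=6,7,8$, and $r\le(K+3)/4\le K/3$ for $K\ge9$.

Take $x$ from Lemma~\ref{lem:lottery}, and let $a_i$ be the highest candidate in the ranking of voter $i$ with $x^i(a_i)\ge\gamma$.
Draw $K-r$ candidates independently from $x$.
Call voter $i$ missed if she ranks every drawn candidate strictly below $a_i$.
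This happens with probability at most $(1-\gamma)^{K-r}\le\e^{-7(1-\rho)/2}$.
Fix a set $W_1$ of drawn candidates for which the set $U$ of missed voters has size at most $n\e^{-7(1-\rho)/2}$.
If $U$ is nonempty, apply the induction hypothesis to $U$ with $r$ seats to obtain $W_2$.
Otherwise, let $W_2=\varnothing$.
Put $W=W_1\cup W_2$, so $1\le|W|\le K$.

Fix $c\in P$.
A voter outside $U$ who ranks $c$ strictly above all of $W$ ranks it strictly above $a_i$, and hence has $x^i(c)<\gamma$.
There are at most $\gamma n$ such voters.
At most $5|U|/r$ voters in $U$ rank $c$ strictly above all of $W$.
The total is therefore at most
\[
 \frac nK\Bigl(\frac72+\psi(\rho)\Bigr),\qquad\text{where }\psi(\rho)=\frac{5\e^{-7(1-\rho)/2}}{\rho}.
\]
The function $\ln\psi$ is convex, so $\psi$ attains its maximum on $[1/4,1/3]$ at an endpoint.
Since $\psi(1/4)=20\e^{-21/8}<1.45$ and $\psi(1/3)=15\e^{-7/3}<1.46$, the total is less than $5n/K$.
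\end{proof}

\end{document}
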